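# THE WORST-CASE NULLSPACE ERROR OF CHAN'S RANK REVEALING QR ALGORITHM WITH EXACT SINGULAR VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan's rank revealing QR (RRQR) algorithm approximates the numerical nullspace of a matrix by the span of the smallest right singular vectors of nested column submatrices. Fierro and Bunch argued that this subspace depends on the ratio $\eta=\sigma_{k+1}/\sigma_k$ in a way that the URV and ULV subspaces do not. Their evidence was an upper bound of first order in $\eta$, together with experiments. We determine the worst-case dependence exactly, assuming exact singular vectors and $n-k\ge2$ steps on a matrix with $n$ columns and numerical rank $k$. Let $\Lambda^2=1+(k+1)(4^{n-k-1}-1)/3$. For $\eta<1/\Lambda$, the largest possible tangent of the error angle $\theta$ is $\eta\tan(\omega/2)$, where $\sin\omega=(\Lambda-\Lambda^{-1})/(\eta^{-1}-\eta)$. This is of second order in $\eta$. At $\eta=1/\Lambda$ the worst-case angle jumps to $\pi/2$. For every pivot order we also prove the sharp bound $\sin\theta\le\sigma_{k+1}^2/(2\sigma_{\min}^2(R_{11})-\sigma_{k+1}^2)$, provided the leading triangular block satisfies $\sigma_{\min}(R_{11})>\sigma_{k+1}$. Finally, we construct matrices on which no pivot order does better than second order.

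## 1. Introduction

Total least squares and subspace methods in signal processing require the numerical nullspace of a matrix $A\in\Re^{m\times n}$, $m\ge n$. The singular value decomposition (SVD) provides this subspace, but a triangular factorization is cheaper to compute and to update. The RRQR algorithm of Chan [1] and Foster [8] and the URV and ULV algorithms of Stewart [14, 15] all repeatedly find a singular vector for the smallest singular value of a triangular matrix and then reduce the order of that matrix by one. Stewart's algorithms rotate the vector into the last coordinate. The RRQR algorithm only permutes its largest entry there.

After $n-k$ steps, the RRQR algorithm has produced

$$A\Pi=Q\begin{bmatrix}R_{11}&R_{12}\\0&R_{22}\end{bmatrix},\qquad W=\begin{bmatrix}W_1\\W_2\end{bmatrix}.$$

Here $\Pi$ is a permutation, $R_{11}$ has order $k$, and $W_2$ is triangular of order $n-k$. The columns of $W$ are the unit singular vectors, padded with zeros. Let $\theta$ be the largest angle between the range $R(\Pi W)$ and the numerical nullspace, and let $\eta=\sigma_{k+1}/\sigma_k$. Chan and Hansen [2, Theorem 4.1] proved

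$$\sin\theta\le\eta\,\bigl(1+\sqrt{n-k}\,\|W_2^{-1}\|\bigr).\tag{1}$$

Fierro and Bunch [7] derived *a posteriori* bounds for the URV and ULV subspaces and compared them with (1). They concluded that the RRQR subspace depends on a gap in the singular values, whereas the two-sided subspaces depend on the quality of the singular vector estimates. To isolate this effect they gave exact singular vectors to all three algorithms [7, Table 5]. The two-sided errors fell to the level of roundoff, and the RRQR errors did not. However, the RRQR errors in that table do not follow (1): as $\eta$ runs from $10^{-4}$ to $10^{-1}$, they stay close to $0.0525\,\eta^2$. This raises the question of how large the error can really be in the setting of that experiment.

Much of the work on RRQR factorizations concerns the singular values of $R_{11}$ and $R_{22}$, the size of $R_{11}^{-1}R_{12}$, and pivoting rules that control them [3, 4, 5, 10, 11]. A different approximate nullspace is spanned by $\Pi\left[\begin{smallmatrix}-R_{11}^{-1}R_{12}\\ I\end{smallmatrix}\right]$. When $A$ has full rank, this is one step of inverse iteration with $A^TA$ applied to coordinate vectors, so standard theory gives it a factor $\eta^2$. That argument does not cover $W$, whose columns come from different submatrices and may be nearly dependent. General subspace bounds [6, 12] require the residual of an orthonormal basis, which is the quantity that is hard to control here. We know of no earlier sharp bound for $R(\Pi W)$.

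We have three aims, each for exact singular vectors and $n-k\ge 2$:

(i) to give a sharp second-order bound, free of $n$ and $W_2$, that holds whenever $\sigma_{\min}(R_{11})>\sigma_{k+1}$;

(ii) to find the exact worst case of Chan's algorithm as a function of $n$, $k$ and $\eta$;

(iii) to prove that no pivoting rule removes the dependence on the gap.

These are treated in §2, §3 and §4, respectively. In §4 we also consider inexact vectors and return to the comparison with the two-sided decompositions. Concluding remarks are in §5.

Throughout, arithmetic is exact, $\|\cdot\|$ is the 2-norm, $e_i$ is a coordinate vector, and $x(i)$ is an entry of $x$. The singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_n$, with $\sigma_k>\sigma_{k+1}$ and $k\ge1$. The right singular vectors form $[V_k\ V_0]$, where $V_k$ has $k$ columns, so the numerical nullspace is $R(V_0)$. We write

$$M=A^TA,\qquad a=\sigma_{k+1}^2,\qquad b=\sigma_k^2,\qquad d=n-k.$$

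We assume $d\ge2$, since for $d=1$ the computed nullspace is exact.

## 2. Subspace Bounds

Orthogonal transformations on the left do not change right singular vectors. We can therefore describe the algorithm in the original coordinates.

**Definition.** A *run* on $A$ consists of distinct pivots $p_1,\dots,p_d$ and unit vectors $w_1,\dots,w_d$ with the following properties. With

$$\mathcal C_0=\Re^n,\qquad \mathcal C_j=\{x:\ x(p_1)=\dots=x(p_j)=0\},$$

the vector $w_j$ minimizes $\|Ax\|$ over the unit vectors of $\mathcal C_{j-1}$, and $w_j(p_j)\ne0$. It is a *Chan run* if $|w_j(p_j)|=\|w_j\|_\infty$ for all $j$.

Put $\mathcal W_j=\operatorname{span}(w_1,\dots,w_j)$ and $\mathcal W=\mathcal W_d=R(\Pi W)$. The matrix with entries $w_i(p_l)$ is triangular with nonzero diagonal, so

$$\Re^n=\mathcal W_j\oplus\mathcal C_j.\tag{2}$$

In these terms $\sin\theta$ is the maximum of $\|V_k^Tx\|$ over unit $x\in\mathcal W$, and $\sigma_{\min}(R_{11})$ is the minimum of $\|Ax\|$ over unit $x\in\mathcal C_d$. Let $\mu_j=\|Aw_j\|^2$. By interlacing,

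$$0\le\mu_1\le\dots\le\mu_d\le a,\qquad \sigma_{\min}^2(R_{11})\le b.$$

We set $\ell_j=\mu_{j+1}-\mu_j$. Since $w_j$ is a minimizer,

$$r_j\equiv(M-\mu_jI)w_j\ \perp\ \mathcal C_{j-1}.\tag{3}$$

For $i\le j$ we have $w_j\in\mathcal C_{i-1}$, and hence

$$w_i^TMw_j=\mu_i\,w_i^Tw_j\qquad(i\le j).\tag{4}$$

### 2.1. Subspace Bounds for the RRQR and SVD

The next identity lets us use (4) without inverting the Gram matrix of the $w_j$.

**LEMMA 2.1.** *Let $x=\sum_i c_iw_i$ and $x_j=\sum_{i>j}c_iw_i$. For any real numbers $q_1,\dots,q_d$,*

$$\sum_{i,l}c_ic_l\,q_{\min(i,l)}\,w_i^Tw_l=q_1\|x\|^2+\sum_{j=1}^{d-1}(q_{j+1}-q_j)\|x_j\|^2 .$$

*In particular,*

$$x^TMx=\mu_1\|x\|^2+\sum_{j=1}^{d-1}\ell_j\|x_j\|^2.\tag{5}$$

*Proof:* Substitute $q_{\min(i,l)}=q_1+\sum_{1\le j<\min(i,l)}(q_{j+1}-q_j)$ and exchange the sums. Equation (5) is the case $q_j=\mu_j$, by (4). ∎

**THEOREM 2.2. (RRQR Error Bounds)** *Consider any run for which $\rho\equiv\sigma_{\min}(R_{11})>\sigma_{k+1}$. Then*

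$$(a)\quad \sin\theta\le\frac{\sigma_{k+1}^2}{2\rho^2-\sigma_{k+1}^2}.$$

*If also $\sigma_k^2\ge2\rho^2$, then*

$$(b)\quad \tan\theta\le\eta^2\sqrt{\frac{\sigma_k^2-\rho^2}{\rho^2-\sigma_{k+1}^2}}.$$

*Proof:* Fix $\nu$ with $a<\nu<\rho^2$, and let $\Phi=(\nu I-M)^{-1}$. We first show that

$$r^T\Phi r\ge0\qquad\text{for all } r\perp\mathcal C_d.\tag{6}$$

The matrix $\nu I-M$ has exactly $k$ negative eigenvalues, and its quadratic form is negative definite on the $k$-dimensional space $\mathcal C_d$. The vector $y=\Phi r$ is orthogonal to $\mathcal C_d$ with respect to this form, and the value of the form at $y$ is $r^T\Phi r$. If this value were negative, the form would be negative definite on $\mathcal C_d\oplus\operatorname{span}(y)$, which has dimension $k+1$. This proves (6).

Let $i\le j$. Using $\Phi(M-\mu I)=(\nu-\mu)\Phi-I$ twice, together with $r_i^Tw_j=0$, we get

$$r_i^T\Phi r_j=(\nu-\mu_j)\,r_i^T\Phi w_j=(\nu-\mu_j)\left[(\nu-\mu_i)\,w_i^T\Phi w_j-w_i^Tw_j\right].$$

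Now define

$$q(\lambda)=\frac{\lambda^2}{\nu-\lambda}=\frac{\nu^2}{\nu-\lambda}-\nu-\lambda .$$

Solving the preceding identity for $w_i^T\Phi w_j$ and using (4) gives

$$w_i^Tq(M)w_j=\frac{\nu^2\,r_i^T\Phi r_j}{(\nu-\mu_i)(\nu-\mu_j)}+q(\mu_i)\,w_i^Tw_j\qquad(i\le j).$$

Thus, for $x=\sum c_jw_j$ and $r=\sum c_jr_j/(\nu-\mu_j)$,

$$x^Tq(M)x=\nu^2\,r^T\Phi r+\sum_{i,j}c_ic_j\,q(\mu_{\min(i,j)})\,w_i^Tw_j .$$

The first term is nonnegative by (3) and (6). The second is nonnegative by Lemma 2.1, because $q$ is nonnegative and increasing on $[0,a]$. Hence $x^Tq(M)x\ge0$ on $\mathcal W$.

We have $q\le a^2/(\nu-a)$ on $[0,a]$ and $q\le-4\nu$ on $(\nu,\infty)$. A unit vector $x\in\mathcal W$ with $\|V_k^Tx\|=\sin\theta$ therefore gives

$$4\nu\sin^2\theta\le\frac{a^2}{\nu-a}\cos^2\theta .$$

This is equivalent to $(2\nu-a)\sin\theta\le a$. If $b\ge2\rho^2$, then $q$ is decreasing on $[b,\infty)$, and $4\nu$ may be replaced by $b^2/(b-\nu)$. Letting $\nu\to\rho^2$ proves (a) and (b). ∎

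The hypothesis holds whenever the algorithm, given a tolerance between $\sigma_{k+1}$ and $\sigma_k$, stops at the correct rank. Since $\sigma_{k+1}\le\|R_{22}\|$, we also obtain a bound in terms of the computed factors alone.

**COROLLARY 2.3. (A Posteriori Bound for RRQR)** *For any run with $\|R_{22}\|<\sigma_{\min}(R_{11})$,*

$$\sin\theta\le\frac{\|R_{22}\|^2}{2\sigma_{\min}^2(R_{11})-\|R_{22}\|^2}.$$

### 2.2. Sharpness of the Bounds

Our extremal examples are built from one three-dimensional configuration. It comes from the classical secular equation for a quadratic form under a linear constraint; see Golub [9].

**LEMMA 2.4.** *Let $0<\mu<a<\nu<b$ and $K=\operatorname{diag}(0,a,b)$. Let $g=(\alpha,\beta,\zeta)^T$ have positive entries with*

$$\alpha^2=\frac{\mu\nu}{ab},\qquad\beta^2=\frac{(a-\mu)(\nu-a)}{a(b-a)},\qquad\zeta^2=\frac{(b-\mu)(b-\nu)}{b(b-a)}.$$

*Then $\|g\|=1$, and the compression of $K$ to $g^\perp$ has eigenvalues $\mu,\nu$, with orthonormal eigenvectors $u,u'$. The angle $\theta$ between $\operatorname{span}(e_1,u)$ and $\operatorname{span}(e_1,e_2)$ satisfies*

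$$\tan^2\theta=\frac{\zeta^2(a-\mu)^2}{\beta^2(b-\mu)^2}=\frac{a(b-\nu)(a-\mu)}{b(\nu-a)(b-\mu)}.\tag{7}$$

*Proof:* Comparing residues shows that

$$\frac{\alpha^2}{\lambda}+\frac{\beta^2}{\lambda-a}+\frac{\zeta^2}{\lambda-b}=\frac{(\lambda-\mu)(\lambda-\nu)}{\lambda(\lambda-a)(\lambda-b)}.\tag{8}$$

Multiplying by $\lambda$ and letting $\lambda\to\infty$ gives $\|g\|=1$. By (8), the vectors $(K-\mu I)^{-1}g$ and $(K-\nu I)^{-1}g$ lie in $g^\perp$. They are therefore eigenvectors of the compression for $\mu$ and $\nu$. The last two entries of the first vector are $\beta/(a-\mu)$ and $\zeta/(b-\mu)$, which gives (7). ∎

**THEOREM 2.5. (Sharpness)** *Prescribe $0<\sigma_{k+1}<\rho$, and for part (b) of Theorem 2.2 also prescribe $\sigma_k\ge\sqrt2\,\rho$. Each bound of that theorem is approached arbitrarily closely by Chan runs with these values, with $d=2$ and $n$ sufficiently large.*

*Proof:* Apply Lemma 2.4 with $\nu=\rho^2$ and a small $\mu>0$. For (a), take $b=2\nu$. Choose an integer $N>\alpha^{-2}$ and let $n=2N+1$. Define an isometry $J:\Re^3\to\Re^n$ by

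$$Jg=e_1,\qquad Ju=N^{-1/2}(e_2+\dots+e_{N+1}),\qquad Ju'=N^{-1/2}(e_{N+2}+\dots+e_n).$$

Let $M=JKJ^T+Nb\,(I-JJ^T)$ and $A=M^{1/2}$. The three smallest eigenvalues of $M$ are $0,a,b$. Its null vector has first entry $\alpha$, and all other entries have modulus at most $N^{-1/2}<\alpha$. Thus $p_1=1$. On $\mathcal C_1$,

$$x^TMx=Nb\|x\|^2-(Nb-\mu)(x^TJu)^2-(Nb-\nu)(x^TJu')^2 .$$

Hence $w_2=\pm Ju$ and $2\le p_2\le N+1$.

Split $x\in\mathcal C_2$ into its parts $x',x''$ in the two blocks of $N$ coordinates. Then $(x^TJu)^2\le(1-1/N)\|x'\|^2$, so $x^TMx\ge b\|x'\|^2+\nu\|x''\|^2$, with equality at $x=Ju'$. Therefore $\sigma_{\min}^2(R_{11})=\nu$.

The angle is given by (7). As $\mu\to0$, $\tan^2\theta$ tends to $a^2(b-\nu)/(b^2(\nu-a))$, which is equality in (b). For $b=2\nu$ it is also equality in (a). ∎

## 3. The Worst Case of Chan's Algorithm

We now drop the assumption on $R_{11}$ and ask what Chan's pivoting rule guarantees from $n$, $k$ and $\eta$ alone. Define

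$$t_j^2=\frac{(n-j)(4^j-1)}3,\qquad t=t_{d-1},\qquad\Lambda=\sqrt{1+t^2},\qquad\gamma=\frac{\Lambda-\Lambda^{-1}}2=\frac{t^2}{2\Lambda}.$$

By (2) there is a projector $S_j$ onto $\mathcal W_j$ along $\mathcal C_j$. Let $T_j=I-S_j$, so that $T_jx=x_j$ in Lemma 2.1.

### 3.1. Residual Bounds

The pivoting rule enters only through the next lemma. Its first part is the familiar growth estimate for partial pivoting; compare [1] and [13, Lemma 4.4].

**LEMMA 3.1.** *In a Chan run, $\|S_j\|^2\le1+t_j^2$ for $1\le j\le d-1$. Moreover, $t_j^2\le2\gamma^2$ for $1\le j\le d-2$.*

*Proof:* Write $S_jx=\sum_{i\le j}c_i\,w_i/w_i(p_i)$, and put $s_i=|c_1|+\dots+|c_i|$ and $s_0=0$. The vector $S_jx$ agrees with $x$ at $p_1,\dots,p_j$, and the entries of $w_i/w_i(p_i)$ have modulus at most 1. Hence $|c_i|\le|x(p_i)|+s_{i-1}$, so $s_i\le|x(p_i)|+2s_{i-1}$. It follows that

$$s_j\le\sum_{i\le j}2^{j-i}|x(p_i)|\le\sqrt{(4^j-1)/3}\;\|x\|.$$

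Each of the other $n-j$ entries of $S_jx$ has modulus at most $s_j$. This proves the first assertion.

For $1\le j\le d-2$ we have $n-j-1\ge2$, so $t_j^2/t_{j+1}^2\le(n-j)/(4(n-j-1))\le3/8$. Thus $t_j^2\le\frac38t^2$. In this case $d\ge3$, so $t^2\ge10$ and $2\gamma^2=t^4/(2+2t^2)\ge\frac5{11}t^2>\frac38t^2$. ∎

The main step is a residual bound that holds on all of $\mathcal W$, however ill conditioned its basis may be.

**LEMMA 3.2.** *In a Chan run, let $P$ be the orthogonal projector onto $\mathcal W$, and let $h$ be the maximum of $x^TMx$ over unit $x\in\mathcal W$. For a unit vector $x\in\mathcal W$, put $f=(I-P)Mx$.*

*(a) We have $\|f\|\le\gamma h$.*

*(b) If $a>0$ and $x^TMx=h\ge2a\Lambda^2/(1+\Lambda^2)$, then $\|f\|^2\le(h-a)(a\Lambda^2-h)$.*

*Proof:* Put $h_j=h-\mu_j$. We may assume $h_d>0$. In (b) this is automatic. The proof of (a) uses only that $h$ is an upper bound, so there we may increase $h$ slightly and pass to the limit.

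*Step 1: splitting the residual.* We claim that

$$r_i=-\sum_{j<i}\ell_jS_j^Tw_i .$$

Both sides are orthogonal to $\mathcal C_{i-1}$. For $l<i$, both have inner product $(\mu_l-\mu_i)w_l^Tw_i$ with $w_l$. On the left this follows from (4). On the right it holds because $S_jw_l$ equals $w_l$ for $j\ge l$ and $0$ for $j<l$. The claim now follows from (2). Since $(I-P)Mw_i=(I-P)r_i$, linearity gives

$$f=-\sum_{j=1}^{d-1}f_j,\qquad f_j=\ell_j(I-P)S_j^TT_jx .$$

*Step 2: a bound for each term.* Write $T_jx=y_j+z_j$, with $y_j\in\mathcal W_j$ and $z_j\perp\mathcal W_j$. Both parts lie in $\mathcal W$. Since $x-T_jx\in\mathcal W_j$, the vector $z_j$ is also the component of $x$ orthogonal to $\mathcal W_j$. Set

$$Y_j=\ell_j\|y_j\|^2,\qquad D_j=\|z_j\|^2\le1 .$$

If $D_j=0$, then $x\in\mathcal W_j$ and $y_j=0$. In that case we read quotients by $D_j$ as zero.

Let $v=S_j^TT_jx=S_j^Ty_j$. Lemma 3.1 gives $\|v\|^2\le(1+t_j^2)\|y_j\|^2$. From $S_jy_j=y_j$ and $S_jT_j=0$ we get $v^Ty_j=\|y_j\|^2$ and $v^Tz_j=-\|y_j\|^2$. Bessel's inequality then gives $\|Pv\|^2\ge\|y_j\|^2+\|y_j\|^4/D_j$. Subtracting,

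$$\|f_j\|^2\le Y_j\left(\ell_jt_j^2-Y_j/D_j\right).\tag{9}$$

The factor in parentheses is nonnegative. This follows from (9) if $Y_j>0$, and is clear if $Y_j=0$.

*Step 3: a joint constraint on the terms.* For $1\le j\le d$ put

$$G_j=\sum_{i=j}^{d-1}\ell_i\|T_ix\|^2=\sum_{i=j}^{d-1}(Y_i+\ell_iD_i),\qquad F_j=G_j/h_j,$$

so that $F_d=0$. For $j\le d-1$ we apply (5) to $z_j$. If $i\ge j$, then $T_iz_j=T_ix$. If $i<j$, then $S_iz_j\perp z_j$, so $\|T_iz_j\|^2\ge D_j$. Therefore

$$hD_j\ge z_j^TMz_j\ge\mu_jD_j+G_j,\qquad\text{that is,}\qquad F_j\le D_j .$$

Let $\xi_j=F_j-F_{j+1}$. Using $F_j\le D_j$ and $h_j-\ell_j=h_{j+1}$, we obtain

$$0\le Y_j=h_jF_j-h_{j+1}F_{j+1}-\ell_jD_j\le h_{j+1}\xi_j,\qquad\sum_{j=1}^{d-1}\xi_j=F_1\le1.\tag{10}$$

In particular $\xi_j\ge0$. By the Cauchy–Schwarz inequality, for any numbers $B_j\ge0$,

$$\|f_j\|^2\le\xi_jB_j\ \text{ for all }j\quad\Longrightarrow\quad\|f\|^2\le\sum_jB_j.\tag{11}$$

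*Step 4: proof of (a).* For $j\le d-2$, Lemma 3.1, (9) and (10) give

$$\|f_j\|^2\le2\gamma^2\ell_jh_{j+1}\,\xi_j\le\gamma^2(h_j^2-h_{j+1}^2)\,\xi_j .$$

Now let $j=d-1$ and suppose $f_j\ne0$. Write $Y_j=sG_j$ and $\ell_jD_j=(1-s)G_j$. Since $\xi_j=F_j\le D_j$, inequality (9) gives

$$\|f_j\|^2\le\frac{G_j^2}{D_j}\,s\,(t^2-s\Lambda^2)\le\gamma^2\frac{G_j^2}{D_j}\le\gamma^2h_{d-1}^2\,\xi_{d-1}.$$

The sum in (11) telescopes, and $\|f\|^2\le\gamma^2h_1^2\le\gamma^2h^2$.

*Step 5: proof of (b).* By (9), (10) and $D_j\le1$, we may take $B_j=h_{j+1}(\ell_jt_j^2-Y_j)$ in (11). Hence

$$\|f\|^2\le\sum_j\ell_jh_{j+1}t_j^2-h_d\sum_jY_j .$$

The hypothesis on $h$ gives $h_d\ge h-a\ge ht^2/(2\Lambda^2)$. For $j\le d-2$ it follows that $h_{j+1}t_j^2\le2\gamma^2h\le h_dt^2$. For $j=d-1$ we have $h_{j+1}t_j^2=h_dt^2$.

Also, $x^TMx=h$ and (5) give $G_1=h_1$, so $\sum Y_j\ge h_1-\sum\ell_j=h_d$. As $\sum\ell_j\le\mu_d$, we conclude that

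$$\|f\|^2\le h_d(\mu_dt^2-h_d)=(h-\mu_d)(\mu_d\Lambda^2-h).$$

The derivative of the right side with respect to $\mu_d$ is $h(1+\Lambda^2)-2\mu_d\Lambda^2$, which is nonnegative for $\mu_d\le a$. We may therefore replace $\mu_d$ by $a$. ∎

### 3.2. The Exact Worst Case

Fix $n$ and $k$ with $1\le k\le n-2$. For $0<\eta<1$, let $\Theta(\eta)$ be the supremum of $\theta$ over all matrices with $n$ columns whose ratio $\sigma_{k+1}/\sigma_k$ is at most $\eta$, and over all Chan runs on them. Recall that a run uses exact singular vectors and has exactly $n-k$ steps.

**THEOREM 3.3. (Worst-Case Nullspace Error)** *Let $\Lambda^2=1+(k+1)(4^{n-k-1}-1)/3$.*

*(a) If $\eta<1/\Lambda$, then*

$$\tan\Theta(\eta)=\eta\tan\frac\omega2,\qquad\text{where}\quad\omega=\arcsin\frac{\Lambda-\Lambda^{-1}}{\eta^{-1}-\eta}.$$

*(b) If $\eta\ge1/\Lambda$, then $\Theta(\eta)=\pi/2$.*

*The supremum is attained. For $\eta\ne1/\Lambda$ its value is unchanged if we admit only matrices on which all Chan runs give the same subspace.*

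*Proof:* Normalize $b=1$. For $a=\eta^2<\Lambda^{-2}$, the equation

$$\gamma(\tau^2+a)=(1-a)\tau\tag{12}$$

has the roots $\tau_-=\eta\tan(\omega/2)$ and $\tau_+=\eta\cot(\omega/2)$, as one checks from their sum and product. They satisfy $\tau_-<\eta<\tau_+$.

*The upper bound in (a).* If $\sigma_{k+1}=0$, then $\theta=0$. Otherwise, since $\tau_-$ increases with $\eta$, we may assume $a=\eta^2$. Let $x\in\mathcal W$ be a unit vector with $x^TMx=h$, so that $Mx=hx+f$. The matrix $(M-aI)(M-I)$ is positive semidefinite, which gives

$$\|f\|^2\ge(h-a)(1-h).\tag{13}$$

If $h\ge2a\Lambda^2/(1+\Lambda^2)$, then $h>a$, and (13) with Lemma 3.2(b) would give $a\Lambda^2\ge1$. This is excluded. The minimax theorem gives $h\ge a$, so

$$a\le h<\frac{2a\Lambda^2}{1+\Lambda^2}<\frac{2a}{1+a}<1 .$$

Consequently $\tau=\sqrt{(h-a)/(1-h)}$ is less than $\eta$. By (13) and Lemma 3.2(a),

$$\tau\le\frac{\gamma h}{1-h}=\frac{\gamma(\tau^2+a)}{1-a}.$$

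Thus $\tau$ does not lie strictly between the roots of (12), and so $\tau\le\tau_-$. It follows that

$$\frac{\gamma h}{1-h}\le\frac{\gamma(\tau_-^2+a)}{1-a}=\tau_-.\tag{14}$$

We finish with the argument of the Davis–Kahan $\tan\theta$ theorem [6]. Now choose a unit $x\in\mathcal W$ with $PV_kV_k^Tx=\sin^2\theta\,x$, and put $y=V_kV_k^Tx$. Then $\|y\|=\sin\theta$ and $\|(I-P)y\|=\sin\theta\cos\theta$. By Lemma 3.2(a),

$$\sin^2\theta\le y^TMx=(Py)^TMx+y^T(I-P)Mx\le h\sin^2\theta+\gamma h\sin\theta\cos\theta .$$

Hence $\tan\theta\le\gamma h/(1-h)$, and (14) gives $\tan\theta\le\tau_-$.

*A family of examples.* We attach Lemma 2.4 to the columns of Wilkinson's growth matrix for partial pivoting. Sorensen and Embree [13] used these columns to produce large interpolatory projectors. For $0<\kappa\le1$ put

$$l_j=e_j-\kappa\sum_{i>j}e_i\quad(1\le j<d),\qquad y=\sum_{j<d}(1+\kappa)^{d-1-j}e_j,\qquad \mathbf 1=e_d+\dots+e_n.$$

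Let $\mathcal E=\operatorname{span}(e_1,\dots,e_{d-1})$ and $\mathcal E_0=\mathcal E\cap y^\perp$. Forward substitution shows that

$$\mathcal L\equiv\operatorname{span}(l_1,\dots,l_{d-1})=\{x-\kappa(y^Tx)\mathbf 1:\ x\in\mathcal E\}=\mathcal E_0\oplus\operatorname{span}(v),$$

where $v$ is the unit vector

$$v=\alpha\left(y/\|y\|-\kappa\|y\|\mathbf 1\right),\qquad\alpha^{-2}=1+\kappa^2(k+1)\|y\|^2 .$$

For $\kappa=1$ we have $\alpha=1/\Lambda$.

Take $\nu$ with $\max(a,\alpha^2)<\nu<1$, and put $\mu=\alpha^2a/\nu$. Lemma 2.4 applies with $b=1$ and gives a vector $g$ with first entry $\alpha$. The space $\mathcal E_0^\perp$ has dimension $k+2\ge3$. It contains the unit vectors $v$ and $y/\|y\|$, whose inner product is $\alpha$. So there is an isometry $J:\Re^3\to\mathcal E_0^\perp$ with $Je_1=v$ and $Jg=y/\|y\|$.

Define $M$ to be zero on $\mathcal E_0$, to be $JKJ^T$ on $R(J)$, and to be the identity on the orthogonal complement of these two spaces. Let $A=M^{1/2}$. Then $\sigma_k=1$, $\sigma_{k+1}^2=a$, and the exact nullspace of $A$ is $\mathcal L$.

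The choices $w_j=l_j/\|l_j\|$ and $p_j=j$ for $j<d$ begin a Chan run. The compression of $M$ to $\mathcal C_{d-1}=\mathcal E^\perp$ has eigenvalues $\mu$ and $\nu$, and all its other eigenvalues equal 1. Therefore $w_d=\pm Ju$, and

$$\mathcal W=\mathcal E_0\oplus J\operatorname{span}(e_1,u),\qquad R(V_0)=\mathcal E_0\oplus J\operatorname{span}(e_1,e_2).$$

By (7),

$$\tan^2\theta=\psi(\nu)\equiv\frac{a^2(1-\nu)(\nu-\alpha^2)}{(\nu-a)(\nu-\alpha^2a)}.\tag{15}$$

*The lower bound in (a).* Take $\kappa=1$ and $a=\eta^2<\alpha^2$. The function $\psi$ is positive on $(\alpha^2,1)$ and vanishes at both ends. Let $\tau^2$ be its maximum, with $\tau>0$. Clearing denominators in $\psi(\nu)=\tau^2$ shows that the maximizer is a double root of

$$(\tau^2+a^2)\nu^2-a(1+\alpha^2)(\tau^2+a)\nu+\alpha^2a^2(\tau^2+1).$$

The discriminant therefore vanishes. Since $(1+\alpha^2)^2/(4\alpha^2)=1+\gamma^2$, this says

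$$(1+\gamma^2)(\tau^2+a)^2=(\tau^2+a^2)(\tau^2+1)=(\tau^2+a)^2+(1-a)^2\tau^2 .$$

Thus $\tau$ solves (12), and $\tau\ge\tau_-$. Together with the upper bound, this proves (a) and shows that the supremum is attained.

*Proof of (b).* Take $\kappa=1$ and $a=\alpha^2$, and repeat the construction with $g=(\alpha,0,\sqrt{1-\alpha^2})^T$. The compression of $K$ to $g^\perp$ is now $aI$. We may therefore take $u=(\sqrt{1-\alpha^2},0,-\alpha)^T$. Then $\mathcal W$ contains $Je_3\in R(V_k)$, so $\theta=\pi/2$.

*Removing ties.* If $a=\eta^2>\Lambda^{-2}$ and $\kappa=1$, then $\psi(\nu)\to\infty$ as $\nu\downarrow a$. So for every $\eta\ne1/\Lambda$ the family (15) comes arbitrarily close to $\Theta(\eta)$. By continuity it still does so with $\kappa<1$ and $a<\eta^2$. For such an example, use the projectors of its run to define

$$M_\epsilon=M+\epsilon\sum_{i=1}^{d-2}T_i^TT_i,\qquad\epsilon>0 .$$

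For $j<d$ and $x\in\mathcal C_{j-1}$,

$$x^TM_\epsilon x=(j-1)\epsilon\|x\|^2+\epsilon\sum_{i=j}^{d-2}\|T_ix\|^2+x^TMx .$$

The last two terms both vanish exactly on $\mathcal W_j\cap\mathcal C_{j-1}=\operatorname{span}(l_j)$. Since $\kappa<1$, the largest entry of $l_j$ is unique. On $\mathcal C_{d-1}$ the quadratic form is only shifted by $(d-2)\epsilon\|x\|^2$. Hence every Chan run on $M_\epsilon^{1/2}$ gives the same subspace $\mathcal W$ as before. As $\epsilon\to0$, the singular values and the numerical nullspace converge to those of $A$. This completes the proof. ∎

For fixed $n$ and $k$, part (a) gives $\tan\Theta(\eta)=\gamma\eta^2+O(\eta^4)$. It also gives $\tan\Theta(\eta)<\eta<1/\Lambda$ throughout its range. The worst case therefore does not deteriorate gradually. It is exponentially small in $n-k$ for every $\eta$ below the threshold, and it is a right angle from the threshold on.

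## 4. Comparison with Two-Sided Orthogonal Decompositions

With exact singular vectors, the URV and ULV algorithms return $R(V_0)$ exactly whenever $\eta<1$ (see [16] and [7, §3]). Theorem 3.3 shows how far Chan's algorithm can fall short of this. The next result shows that the difference persists under every pivoting rule, even one with access to the SVD.

**THEOREM 4.1. (Lower Bound for All Pivot Orders)** *Let $k\ge2$, $d\ge2$, $0<\eta<1$ and $k'=2\lfloor k/2\rfloor$. There is a matrix with $\sigma_{k+1}/\sigma_k=\eta$ on which every run satisfies*

$$\tan\theta\ge\frac{\sqrt{k'}\,\eta^2}{2-\eta^2}.$$

*Proof:* Let $N=k'+2$. In $\Re^N$ take $v=N^{-1/2}(1,1,\dots,1)^T$ and $v'=N^{-1/2}(1,-1,\dots,1,-1)^T$. Put

$$A=\operatorname{diag}\left(I_N-vv^T-(1-\eta)v'v'^T,\ \ 0_{d-2},\ \ I_{k-k'}\right).$$

The exact nullspace has dimension $d-1$, so in any run it equals $\mathcal W_{d-1}$. By (2) it meets $\mathcal C_{d-1}$ trivially. The first $d-1$ pivots must therefore be the $d-2$ zero columns and one index $p\le N$.

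Write $e_p=\alpha v\pm\beta v'+\zeta s$, where $s\in R(V_k)$ is a unit vector, $\alpha=\beta=N^{-1/2}$ and $\zeta=(k'/N)^{1/2}$. On the invariant subspace $\operatorname{span}(v,v',s)$ we have the configuration of Lemma 2.4 with $a=\eta^2$ and $b=1$. Here $\mu\in(0,a)$ and $\nu\in(a,1)$ are the zeros of the left side of (8). The other eigenvalues of the compression of $M$ to $\mathcal C_{d-1}$ equal 1, so $\theta$ is given by (7).

Setting $\lambda=\mu$ in (8) gives $\alpha^2/\mu>\beta^2/(a-\mu)$, so $\mu<a/2$. Hence

$$\tan\theta=\sqrt{k'}\,\frac{a-\mu}{1-\mu}\ge\frac{\sqrt{k'}\,a}{2-a}.\qquad∎$$

For $d=2$ and even $n\ge4$, the coefficient of $\eta^2$ as $\eta\to0$ is $\sqrt{n-2}/2$ in Theorem 4.1 and $(n-1)/(2\sqrt n)$ in Theorem 3.3. In this case no rule can improve Chan's worst-case coefficient by more than the factor $(n-1)/\sqrt{n(n-2)}$, which tends to 1.

In practice the singular vectors are estimated. The factor $\sqrt{n-k}\,\|W_2^{-1}\|$ of (1) then returns, but it multiplies the error of the estimates and not $\eta$.

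**COROLLARY 4.2. (Estimated Vectors)** *Suppose the algorithm stores unit vectors $\hat w_j\in\mathcal C_{j-1}$ with $\hat w_j(p_j)\ne0$, each within distance $\epsilon$ of an exact minimizer $w_j\in\mathcal C_{j-1}$. Let $W$ and $\theta$ refer to the stored vectors. If $\sigma_{\min}(R_{11})>\sigma_{k+1}$, then*

$$\sin\theta\le\frac{\sigma_{k+1}^2}{2\sigma_{\min}^2(R_{11})-\sigma_{k+1}^2}+\epsilon\sqrt{n-k}\,\|W_2^{-1}\| .$$

*Proof:* The proof of Theorem 2.2 uses neither $w_j(p_j)\ne0$ nor the independence of the $w_j$. So the first term bounds $\|V_k^Tx\|$ for every $x\in\operatorname{span}(w_1,\dots,w_d)$ with $\|x\|\le1$. A unit vector $\hat x=\sum c_j\hat w_j$ has $\|c\|\le\|W_2^{-1}\|$. It therefore lies within $\epsilon\sqrt d\,\|W_2^{-1}\|$ of its orthogonal projection onto that span. ∎

Exponential amplification of $\epsilon$ does occur, even when $\eta=0$. For $j\le d$ let $l_j=e_j-\sum_{j<i\le d}e_i$, and let $A$ be the orthogonal projector whose nullspace is spanned by the vectors $l_j+\epsilon e_n$. The estimates $\hat w_j=l_j/\|l_j\|$, with $p_j=j$, obey Chan's rule and have error at most $\epsilon$. They span $\operatorname{span}(e_1,\dots,e_d)$. The nullspace is the graph of $x\mapsto\epsilon\sum_j2^{d-j}x(j)\,e_n$ over this span, so $\tan\theta=\epsilon\sqrt{(4^d-1)/3}$.

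Finally, we return to the experiment of [7, Table 5], in which $n=10$ and $k=7$. Here $\Lambda=\sqrt{41}$, and the threshold is $1/\Lambda\approx0.156$. Since $\|W_2^{-1}\|\ge1$, the right side of (1) is at least $(1+\sqrt3)\eta$. Table 1 compares this value with the reported errors and with the worst case over all matrices of that size.

| $\eta$ | $\sin\theta$ reported in [7] | $\tan\Theta(\eta)$ | $(1+\sqrt3)\eta$ |
|---|---|---|---|
| $10^{-4}$ | 5.25e-10 | 3.12e-08 | 2.73e-04 |
| $10^{-3}$ | 5.25e-08 | 3.12e-06 | 2.73e-03 |
| $10^{-2}$ | 5.25e-06 | 3.13e-04 | 2.73e-02 |
| $10^{-1}$ | 5.26e-04 | 3.55e-02 | 2.73e-01 |

TABLE 1. *RRQR nullspace errors with exact singular vectors, for $n=10$ and $k=7$. The third column is evaluated from Theorem 3.3.*

## 5. Conclusion

For exact singular vectors and $n-k\ge2$, we have determined how far the nullspace comparison of Fierro and Bunch can be sharpened. Their distinction between the RRQR and the two-sided algorithms holds for every pivoting rule (Theorem 4.1, for $k\ge2$). The first-order bound behind their comparison, however, overstates the RRQR error. When $\sigma_{\min}(R_{11})>\sigma_{k+1}$, the error obeys a sharp second-order bound that involves neither the dimension nor the conditioning of $W_2$ (Theorem 2.2). Without that hypothesis, the worst case of Chan's algorithm is given in closed form by Theorem 3.3, and it jumps to a right angle at $\eta=1/\Lambda$. We have not determined the exact worst case for estimated vectors, or for the best pivot order.
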